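# Undoing Interpolation: Recovering Output Volatility and Shock Persistence from Sparse, Mismeasured Benchmarks under Non-Gaussian Permanent Shocks

Claude

*Autonomous unpublished manuscript*

Historical output series are built by interpolating between infrequent and imperfect benchmarks. We ask whether the volatility and shock persistence of the true series can be recovered from such data. We assume that true growth is a linear process in one i.i.d. non-Gaussian shock with a permanent effect, and that benchmarks follow a periodic calendar. Benchmark errors are independent of the shock, with bounded variances and vanishing autocovariances. No distribution or lag structure is specified. Under a regularity condition on the impulse response, we find the exact identified set. Annual volatility is identified if and only if the gaps between benchmarks are coprime, however long they are, and then all variance ratios are identified too. With an annual related series, identification holds for every calendar and response. In both cases, under geometric decay, stationarity, mixing, and tail conditions, we estimate these quantities at nearly the parametric rate. Long gaps can nevertheless make the required sample very large.

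> "Is the Stabilization of the Postwar Economy a Figment of the Data?"
>
> **Christina Romer (1986, title)**

## 1. Introduction

Measured U.S. output was more volatile and less shock persistent before World War I than after World War II. The difference may reflect a change in the economy. It may also reflect the construction of the early data (Romer 1986, 1989; Stock and Watson 1986).

Dezhbakhsh and Levy (2026) study one step of that construction. For five low-order time series models, they find that linear interpolation between exact, equally spaced benchmarks lowers volatility and raises Cochrane's (1988) variance ratio. They infer that the true prewar-postwar difference is probably larger than the measured one. Two other features of the data can work in the opposite direction, however. The benchmarks contain errors, and the years between them were often filled in with a related series that may exaggerate the cycle.

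The debate therefore turns on an inverse problem: given the constructed series, what were the true volatility and persistence? This looks hopeless without a tight parametric model. True annual growth is never observed, and transitory movements in the benchmarks could be errors.

We show that the problem has a solution when true growth is a linear process in one i.i.d. non-Gaussian shock with a permanent effect. Throughout, the benchmark calendar is periodic, and the benchmark errors are independent of the shock, with bounded variances and vanishing autocovariances. We obtain four results.

First, we characterize observational equivalence. The data determine the shock variance and the unordered list of paths that individual shocks trace through the observations. They determine nothing more about the impulse response (Theorem 1).

Second, under a regularity condition on the response, we find the exact identified set from benchmarks alone. It depends on the calendar only through the greatest common divisor $d$ of the gaps. If $d=1$, the annual response is identified up to the dating of shocks, and so are volatility and every variance ratio. Gaps alternating between ten and eleven years suffice. If $d>1$, volatility has no upper bound, although it is identified within a class of ARIMA models of unrestricted order (Theorem 2 and its corollary).

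Third, an annual related series restores identification for every calendar and response. It may exaggerate or delay the shock in an unknown way and have a stochastic trend of its own (Theorem 3).

Fourth, the two nonparametric identification results are stable. Suppose that responses decay geometrically, errors are stationary and geometrically mixing, and tails are exponential. Then $n$ cycles of the calendar yield estimates of the response, the volatility, and all variance ratios with error $O_P(n^{-1/2+\eta})$ for every $\eta>0$ (Theorems 4 and 5).

Section 2 reviews earlier work, and section 3 sets out the model. Sections 4 and 5 treat identification, and section 6 treats estimation and its limits. Section 7 returns to the historical debate, and section 8 concludes. The longer proofs are in the appendices.

## 2. Interpolation and the Identification of Economic Time Series

The U.S. Census of Manufactures was taken at ten-year, five-year, and later two-year intervals. Gaps in such records are filled linearly or with related series (Friedman 1962; Chow and Lin 1971). We use only one property of these methods: they preserve the benchmarks.

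Identification from skipped observations has mostly been studied through second moments of finite-order models. Telser (1967) and Palm and Nijman (1984) are the classical references, and Mlikota (2026) derives identified sets for autoregressions. On the separation of permanent from transitory movements, Quah (1992) shows that second moments allow the permanent component to be arbitrarily smooth.

Non-Gaussianity identifies errors-in-variables regressions (Reiersøl 1950), fully observed linear processes (Lii and Rosenblatt 1982; Cheng 1992), and mixtures of AR(1) sources (Gouriéroux and Jasiak 2023). The closest results to ours are those of Gong et al. (2015) and Tank, Fox, and Shojaie (2019). They identify subsampled first-order vector autoregressions with non-Gaussian shocks, observed without error. Their arguments use a uniqueness theorem of Kagan, Linnik, and Rao (1973) for finitely many sources. Here each observation can contain infinitely many shocks, and the errors need not be linear.

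Coprime sampling rates appear in Vaidyanathan and Pal (2011) and in Tank, Fox, and Shojaie (2019). There they supply pairs of observations at the lags of interest, including lag one. Our calendars need not contain any short lag.

Our estimator draws on two known ideas. Summing a higher-order cumulant over lags can remove noise, as Giannakis and Delopoulos (1995) show for Gaussian noise. Nearly orthogonal components can be recovered stably from a tensor even when they outnumber the dimensions (Anandkumar, Ge, and Janzamin 2015).

## 3. Framework for Analyzing Benchmark Data

### 3.1. The True Series

True log output satisfies

$$\Delta y_T=\mu+\sum_{j\in\mathbb Z}\psi(T-j)\,\varepsilon_j, \tag{1}$$

where the $\varepsilon_j$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. The sequence $\psi$ is absolutely summable and vanishes at all sufficiently negative arguments. The shock has a nonzero long-run effect, and we scale it so that $\sum_j\psi(j)=1$. Invertibility is not assumed.

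The *response* is $b(j)=\sum_{l\le j}\psi(l)$. The variance of $k$-period growth and the variance ratio are

$$\sigma_k^2=\sigma^2\sum_j[b(j)-b(j-k)]^2,\qquad V(k)=\frac{\sigma_k^2}{k\sigma_1^2}. \tag{2}$$

Volatility is $\sigma_1^2$, and $V(k)$ measures shock persistence. A *shift* $b(\cdot-h)$ merely redates the shocks and leaves (2) unchanged.

### 3.2. The Observations

The *calendar* is a known set $B\subseteq\mathbb Z$ with $0\in B$ and $B+s=B$ for some integer $s\ge1$. A block of $s$ periods is a *segment*. Let $d$ be the greatest common divisor of the gaps between consecutive dates of $B$. Equally spaced benchmarks correspond to $B=s\mathbb Z$ and $d=s$.

The benchmarks are

$$z_\tau=y_\tau+e_\tau,\qquad \tau\in B.$$

The error process is independent of the shocks and satisfies

$$\sup_\tau\operatorname{var}(e_\tau)<\infty,\qquad \lim_{N\to\infty}\ \sup_{|\tau-\tau'|\ge N}|\operatorname{cov}(e_\tau,e_{\tau'})|=0. \tag{3}$$

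The errors may be biased, heteroskedastic, nonlinear, and serially dependent. The published series equals $z$ on $B$ and is unrestricted elsewhere.

Sometimes we also observe, in every period, a *related series* with

$$\Delta q_T=\sum_j\gamma(T-j)\,\varepsilon_j+f_T. \tag{4}$$

Here $\gamma$ is unknown and absolutely summable, and it vanishes at sufficiently negative arguments. The only restriction on $f$ is that $(e,f)$ is independent of the shocks.

The *data* are the observed growth rates $Z_i$, $i\in I$. They comprise $Z_\tau=z_\tau-z_{\tau^-}$ for $\tau\in B$, where $\tau^-$ is the preceding benchmark, and the $\Delta q_T$ when available. Thus $I$ is $B$, or the disjoint union of $B$ and $\mathbb Z$. We write $t(i)$ for the date of $Z_i$.

Two models of this form are *equivalent* if they give the data the same distribution. A quantity is *identified* if it has the same value in every model equivalent to the true one. Primes mark a competing model.

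### 3.3. Footprints

We can write $Z_i=\sum_j a_j(i)\varepsilon_j+U_i$, with $U$ independent of the shocks. For a benchmark,

$$a_j(\tau)=b(\tau-j)-b(\tau^--j),$$

and for the related series, $a_j(i)=\gamma(t(i)-j)$. We call the sequence $a_j$ the *footprint* of the shock dated $j$. The footprint $a_{j+s}$ is $a_j$ moved forward one segment, and

$$\sum_i|a_j(i)|<\infty,\qquad \sup_i\sum_j|a_j(i)|<\infty,\qquad \sum_{\tau\in B}a_j(\tau)=1. \tag{5}$$

## 4. What the Benchmarks Reveal

### 4.1. Second Moments

Second moments are always consistent with the view that almost all measured volatility is spurious. The following is a version of Quah's (1992) observation.

**Proposition 1.** *With benchmarks alone, every model has competitors with the same means and covariances of the data and with arbitrarily small $\sigma_1^2$. If the shocks are Gaussian, these competitors can be chosen equivalent to it.*

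**Proof:** Let $0<r<1$ and let $L$ be the lag operator. Take independent Gaussian white noises $\varepsilon'$ and $\xi$ of variance $\sigma^2$, independent of $e$. Set

$$\Delta y'=\mu+\frac{(1-r)\psi(L)}{1-rL}\varepsilon',\qquad e'=e+\frac{\sqrt r\,\psi(L)}{1-rL}\xi .$$

For $|\zeta|=1$ we have $(1-r)^2+r|1-\zeta|^2=|1-r\zeta|^2$. Hence $\Delta(y'+e'-e)$ has the same spectrum as $\Delta y$. Also $\operatorname{var}(\Delta y')\le\sigma^2\|\psi\|_1^2(1-r)/(1+r)$, which tends to zero as $r\to1$. **Q.E.D.**

### 4.2. Non-Gaussian Shocks

**Theorem 1.** *Let the true shocks be non-Gaussian. Every equivalent model has $\sigma'=\sigma$, and there is a permutation $\pi$ of $\mathbb Z$ such that*

$$a'_j=a_{\pi(j)}\quad\text{for all } j. \tag{6}$$

*Conversely, two models that satisfy (6) and have the same drift, shock distribution, and errors are equivalent.*

The proof is in Appendix A and uses no moments beyond the second. Its idea is to compare an average of benchmarks in the distant future with an average in the distant past. Each shock near the present enters this difference with a coefficient close to one, while the errors average out. The dependence between this difference and current growth therefore comes from the true shocks alone. Non-Gaussianity makes that dependence rich enough to reveal every footprint.

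The footprints arrive without their dates. Volatility depends on their order, which we recover next.

## 5. Recovery of Volatility and Shock Persistence

### 5.1. Benchmarks Alone

Call $b$ *regular* if the sequences $(b(j+ns))_{n\in\mathbb Z}$, for $j\in\mathbb Z$, are pairwise distinct. Every eventually strictly monotone response is regular. Section 5.2 gives further examples.

**Theorem 2.** *Suppose that only benchmarks are observed, the shocks are non-Gaussian, and $b$ is regular. Then $b'$ is the response of an equivalent model if and only if*

$$b'=b\circ\rho\quad\text{for a permutation $\rho$ of $\mathbb Z$ with }\rho(j+d)=\rho(j)+d\text{ for all }j. \tag{7}$$

*The variance $\sigma_k^2$ is identified if $d$ divides $k$. Otherwise it is unbounded over the equivalent models. In particular, if $d=1$, then $b$ is identified up to a shift, and $\sigma_1^2$ and all $V(k)$ are identified.*

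**Proof:** Taking partial sums in (6) gives

$$b'(\tau-j)=b(\tau-\pi(j)),\qquad \tau\in B,\ j\in\mathbb Z. \tag{8}$$

Fix $\tau\in B$. Apply (8) to the pairs $(ns,j)$ and $(\tau+ns,\,j+\tau)$. The left sides agree, so

$$b(ns-\pi(j))=b(ns+\tau-\pi(j+\tau))\quad\text{for all }n.$$

Regularity gives $\pi(j+\tau)=\pi(j)+\tau$ for every $j$. The integers $\tau$ with this property form a group containing $B$, and hence containing $d$. Setting $\tau=0$ in (8) gives (7), with $\rho(j)=-\pi(-j)$.

Conversely, let $\rho$ be as in (7). Since $\rho(j)-j$ is bounded, $b\circ\rho$ is an admissible response. Every $\tau\in B$ is a multiple of $d$, so $b'(\tau-j)=b(\tau+\rho(-j))$. This gives (6), and Theorem 1 applies.

If $d$ divides $k$, then $\rho$ only reorders the sum in (2), and $\sigma^2$ is identified by Theorem 1. Otherwise, put $\rho(j)=j-nd$ for multiples $j$ of $d$, and $\rho(j)=j$ elsewhere. At least $n-O(1)$ multiples $j$ of $d$ then satisfy $b'(j)=0$ and $b'(j+k)\ge1/2$. The competing value of $\sigma_k^2$ therefore diverges with $n$. Finally, if $d=1$, every $\rho$ in (7) is a translation. **Q.E.D.**

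Only the true response has to be regular. The condition cannot simply be dropped: section 6.3 shows that a pure random walk is not identified when all gaps exceed one.

### 5.2. ARIMA Models on Any Calendar

Call $b$ a *nondegenerate ARIMA response* if, up to a shift, $\psi(L)$ is a ratio of polynomials in lowest terms whose denominator is nonconstant and stable, and no ratio of two distinct roots of the denominator is a root of unity. The orders are arbitrary.

This class contains the random walk with ARMA(1,1) errors studied by Dezhbakhsh and Levy (2026), provided that its autoregressive coefficient is nonzero and does not cancel.

**Corollary.** *Every nondegenerate ARIMA response is regular. If the true response is of this kind and the shocks are non-Gaussian, then on any calendar its shifts are the only equivalent responses of this kind. Within this class, $\sigma_1^2$ and all $V(k)$ are therefore identified, even from equally spaced benchmarks.*

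**Proof:** For large $j$,

$$b(j)=1+\sum_\alpha p_\alpha(j)\alpha^j,$$

where the $\alpha$ are the distinct reciprocal roots, $0<|\alpha|<1$, and the $p_\alpha$ are nonzero polynomials. We use the linear independence of exponential polynomials with distinct bases.

Suppose that $b(j+ns)=b(l+ns)$ for all $n$. The $\alpha^s$ are distinct, so comparing leading coefficients gives $\alpha^j=\alpha^l$. Thus $j=l$, and $b$ is regular.

Now let $\rho(j)=j+h(j)$ satisfy (7), with $h$ periodic and nonconstant. Fix $\alpha$. In the expansion of $b(\rho(j))$, the coefficient of $j^{\deg p_\alpha}\alpha^j$ is a nonzero multiple of $\alpha^{h(j)}$. This periodic function has nonconstant modulus, so its Fourier expansion contains at least two terms $\zeta_1^j$ and $\zeta_2^j$, where $\zeta_1\ne\zeta_2$ are $d$-th roots of unity.

By nondegeneracy of $b$, the other roots cannot cancel these terms. Thus $\alpha\zeta_1$ and $\alpha\zeta_2$ are both reciprocal roots for $b\circ\rho$, which is therefore degenerate. **Q.E.D.**

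### 5.3. Interpolation with a Related Series

**Theorem 3.** *Suppose that the shocks are non-Gaussian and a related series (4) with $\gamma\ne0$ is observed. For every calendar and every response, $(b,\gamma)$ is identified up to a common shift. Hence $\sigma_1^2$ and all $V(k)$ are identified.*

**Proof:** By (6), $\gamma'(T-j)=\gamma(T-\pi(j))$ for all $T$ and $j$. Comparison with $j=0$ gives $\gamma(T-\pi(j))=\gamma(T-j-\pi(0))$. Since $\gamma$ has a first nonzero entry, $\pi(j)=j+\pi(0)$. Equation (8), which follows from (6) alone, shows that $b'$ is the corresponding shift of $b$. **Q.E.D.**

## 6. Estimation of Volatility and Shock Persistence

We consider the two cases of nonparametric identification:

- **Case A:** only benchmarks are observed, $d=1$, and $b$ is regular.
- **Case B:** a related series with $\gamma\ne0$ is also observed.

Write $\theta=\psi$ in Case A and $\theta=(\psi,\gamma)$ in Case B. For an integer $\ell\ge2$, let $\Theta_\ell$ contain all $\theta$ with $\sum\psi(j)=1$ whose entries vanish for $j<0$ and are bounded in modulus by $\ell(1-1/\ell)^j$ for $j\ge0$. These sets increase with $\ell$ and are compact in $\|\cdot\|_1$. Their members need not be regular or have $\gamma\ne0$.

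### 6.1. Stability

Define the arrays

$$P_m(\theta)(i_1,\dots,i_m)=\sum_j a_j(i_1)\cdots a_j(i_m).$$

For such an array, $\|P\|_1$ denotes the sum of its absolute entries over $0<t(i_1)\le s$.

The proof of Theorem 1 uses every order $m$, which might suggest a severely ill-posed problem. In fact, one finite order controls the whole infinite-dimensional parameter, with a Lipschitz bound.

**Theorem 4.** *In Case A or B, let $\theta\in\Theta_\ell$. There are $m_0$ and $C$, depending on $\theta$, $\ell$, and the calendar, with the following property. For every $\theta'\in\Theta_\ell$, some shift $\theta''\in\Theta_\ell$ of $\theta$ satisfies*

$$\Big(\sum_{j=1}^s\|a'_j-a''_j\|_2^2\Big)^{1/2}\le C\,\|P_m(\theta')-P_m(\theta)\|_1\quad\text{for all }m\ge m_0.$$

The proof is in Appendix B-I.

### 6.2. The Estimator

Suppose that $n$ consecutive segments are observed, with $n$ large. Put

$$N=\lceil(\log n)^2\rceil,\qquad M=\lceil\log\log n\rceil,\qquad \lambda_n=n^{-1/2}\exp\{(\log\log n)^3\}.$$

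Let $J_m$ contain the tuples $\mathbf i=(i_1,\dots,i_m)$ with $0<t(i_1)\le s$ and all $|t(i_p)|\le Ns$. Let $W=z_{2Ns}-z_{-2Ns}$.

For $\mathbf i\in J_m$, let $\hat C_m(\mathbf i)$ be the sample joint cumulant of $(Z_{i_1},\dots,Z_{i_m},W)$. It is computed by replacing each moment with its average over all translates of the window $[-2Ns,2Ns]$, by whole segments, that fit in the sample. It estimates $\kappa_{m+1}P_m(\theta)(\mathbf i)$, where $\kappa_{m+1}$ is the shock's cumulant of order $m+1$. Set

$$\hat\kappa_{m+1}=\frac1s\sum_{\mathbf i\in J_m\cap B^m}\hat C_m(\mathbf i),\qquad \hat\sigma^2=\hat\kappa_2 .$$

Choose $\hat\theta$ from the smallest $\Theta_\ell$ that contains a solution of

$$|\hat C_m(\mathbf i)-\hat\kappa_{m+1}P_m(\hat\theta)(\mathbf i)|\le\lambda_n\qquad(1\le m\le M,\ \mathbf i\in J_m). \tag{9}$$

If there is no solution, choose $\hat\theta$ arbitrarily. Obtain $\hat\sigma_1^2$ and $\hat V(k)$ from (2). The procedure requires no knowledge of the decay rate, of the distributions, or of which cumulants are nonzero.

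**Theorem 5.** *In Case A or B, let the shocks be non-Gaussian, and assume that:*

1. *$\theta\in\Theta_\ell$ for some unknown $\ell$;*
2. *the errors $e$ (jointly with $f$ in Case B), grouped by segment, are strictly stationary and strongly mixing at a geometric rate;*
3. *the absolute values of the shocks and errors have a finite exponential moment.*

*Then, for every $\eta>0$,*

$$\inf_{h\in\mathbb Z}\|\hat\psi-\psi(\cdot-h)\|_1+|\hat\sigma_1^2-\sigma_1^2|+\sup_{k\ge1}|\hat V(k)-V(k)|=O_P(n^{-1/2+\eta}).$$

The proof is in Appendix B-II.

### 6.3. Limits of Recovery

Theorem 5 concerns a fixed true model. The next result shows that the exponent $1/2$ cannot be improved uniformly near that model, and that the constant can be large.

**Proposition 2.** *Suppose that only $n$ consecutive benchmarks are observed, with i.i.d. $N(0,\omega^2)$ errors and $\omega>0$. Let $b(j)=0$ for $j<0$.*

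*(a) Some competing model changes $\sigma_1^2$ by an amount of exact order $n^{-1/2}$, while the Kullback–Leibler divergence between the two distributions of the data is at most $\sigma^2/(2\omega^2)$.*

*(b) If every gap is at least $G\ge2$, some competing model changes $\sigma_1^2$ by $2\sigma^2b(0)b(1)$, while the divergence is at most $n(\sigma^2/\omega^2)\sum_{l\ge G}\psi(l)^2$.*

The proof is in Appendix B-III. For a random walk, the bound in (b) is zero, and the competitor has three times the volatility.

## 7. Implications for the Prewar vs. Postwar Debate

The hypothesis that prewar volatility is an artifact has empirical content under our assumptions. Second moments of the benchmarks can never refute it, because they permit true volatility near zero. Their full distribution determines true volatility under the conditions of section 5. No assumption is needed on the size of the errors or on how the years between benchmarks were filled.

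Theorem 3 bears on Romer's (1989) concern that commodity output is more cyclical than GNP. A related series need not move one for one with output. It serves to date the shocks, while the benchmarks reveal their effects on output.

True output may also contain a stationary cycle with vanishing autocovariances, independent of the shock and the errors. Such a cycle cannot be distinguished from error. The identified $\sigma_1^2$ is then a lower bound on total true volatility, attained when the cycle is absent. It is the part of volatility that no errors of the permitted kind can explain away.

Proposition 2 cautions against expecting much from decennial benchmarks alone. Suppose that growth is AR(1) with coefficient $1/2$, all gaps are at least ten years, and $\omega=\sigma/10$. True volatility is $\sigma^2/3$, and the competitor in (b) has volatility $13\sigma^2/12$. Yet the divergence is below $n/30{,}000$. In this example, any realistic inference would need shorter gaps, a related series, or further restrictions on the response.

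## 8. Concluding Remarks

For a linear process driven by one non-Gaussian permanent shock, interpolation and independent benchmark errors need not destroy the information about annual dynamics. With a regular response, the benchmarks lose only the reordering described by (7). Coprime gaps or a related series remove this ambiguity. Under the conditions of Theorem 5, estimation then proceeds at nearly the parametric rate.

Some caveats apply. Independence of the shocks excludes persistent stochastic volatility, and the benchmark errors may not depend on the shocks or have a unit root. Trend-stationary output is excluded by necessity, since it could itself be reclassified as error. The historical record is also short, and its calendar is not periodic. We establish what such data can reveal in principle and offer no new estimate of prewar volatility.

## Appendix A. Derivations for Identification

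### A-I. Power Sums Determine the Footprints

**Lemma.** *Suppose that $\sum_j\langle w,a_j\rangle^m=\sum_j\langle w,a'_j\rangle^m$ for every $m\ge1$ and every finitely supported $w:I\to\mathbb R$. Then (6) holds for some permutation $\pi$.*

**Proof:** Put $x_j=\langle w,a_j\rangle$ and $x'_j=\langle w,a'_j\rangle$. Both sequences are summable by (5). The finite signed measure $\sum_jx_j\delta_{x_j}-\sum_jx'_j\delta_{x'_j}$ has compact support, and all its moments vanish. It is therefore zero. Hence each nonzero number occurs equally often among the $x_j$ and the $x'_j$.

Let $a$ be a footprint of either model, and choose $i_0$ with $a(i_0)\ne0$. By (5), only finitely many footprints of the two models take this value at $i_0$. There is thus a finite set $F\ni i_0$ such that any footprint agreeing with $a$ on $F$ equals $a$.

Choose $w\in\mathbb R^F$ outside the countably many hyperplanes $\langle w,a\rangle=0$ and $\langle w,a-\tilde a\rangle=0$, where $\tilde a\neq a$ runs over the footprints of both models. A footprint then has the nonzero value $\langle w,a\rangle$ exactly when it equals $a$. So $a$ has the same finite multiplicity in both models, which proves (6). **Q.E.D.**

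### A-II. Proof of Theorem 1

For the converse, set $\varepsilon'_j=\varepsilon_{\pi(j)}$. These shocks are i.i.d. and produce the same data.

For the direct assertion, write $K(X)=\log|E\exp(\mathrm iX)|$. This functional ignores constants and is additive over independent summands. Put $g(u)=K(u\varepsilon_0)$, and let $\tilde g$ be its counterpart in the competing model. Both vanish at zero and are twice continuously differentiable, hence Lipschitz, near zero. Also $g''(0)=-\sigma^2$.

We use three classical facts (Lukacs 1970, chapters 7 and 8):

- A characteristic function that agrees with an entire function near zero agrees with it on the whole line.
- A characteristic function of the form $\exp(\text{polynomial})$ is Gaussian, possibly degenerate (Marcinkiewicz).
- Independent summands of a Gaussian variable are Gaussian (Cramér).

Applied to the difference of two independent shocks, they show that $g$ is not a polynomial on any neighborhood of zero.

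*Step 1: $g=\tilde g$ near zero.* The coefficient of $\varepsilon_j$ in $z_{Ns}-z_0$ is $c_j=\sum_l\psi(l)\mathbf 1\{0<j+l\le Ns\}$. It satisfies $|c_j|\le\|\psi\|_1$ and

$$\sum_j|c_j-\mathbf 1\{0<j\le Ns\}|\le2\sum_l|\psi(l)|\min(|l|,Ns)=o(N).$$

Thus $\sum_jg(uc_j)=Ns\,g(u)+o(N)$ for small $u$.

The inequality $|E\exp(\mathrm iuX)|^2\ge1-u^2\operatorname{var}X$ and (3) show that the errors contribute $O(1)$ for small $u$. Therefore

$$\frac{K(u(z_{Ns}-z_0))}{Ns}\to g(u).$$

The left side is determined by the distribution of the data. Hence $g=\tilde g$ near zero, and $\sigma'=\sigma$.

*Step 2: Removing the errors.* Fix a finitely supported $w$, and put $X=\langle w,Z\rangle$, $x_j=\langle w,a_j\rangle$, and $x'_j=\langle w,a'_j\rangle$. Define

$$R_N=\frac1N\sum_{l=1}^N(z_{lNs}-z_{-lNs}).$$

The coefficient $c_{N,j}$ of $\varepsilon_j$ in $R_N$ is bounded by $\|\psi\|_1$ and tends to one for each $j$. The error part of $R_N$ involves $2N$ dates at least $N$ apart, so its variance tends to zero by (3).

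For small $u$ and $v$, consider

$$K(uR_N+vX)-K(uR_N)-K(vX).$$

The errors' contribution tends to $K(v\langle w,U\rangle)-0-K(v\langle w,U\rangle)=0$. The shocks contribute

$$\sum_j[g(uc_{N,j}+vx_j)-g(uc_{N,j})-g(vx_j)].$$

Each term is bounded by a constant times $|x_j|$, so dominated convergence applies. The limit is the same in both models. Using Step 1, we obtain $\delta>0$ such that, for $|u|<\delta$ and all small $v$,

$$\sum_j[g(u+vx_j)-g(u)-g(vx_j)]=\sum_j[g(u+vx'_j)-g(u)-g(vx'_j)]. \tag{A1}$$

*Step 3: Extracting the power sums.* Let $\varphi$ be smooth with compact support in $(-\delta,\delta)$. The function $H(x)=\int g(u+x)\varphi^{(1)}(u)\,du$ is smooth near zero. Integrate (A1) against $\varphi^{(1)}$. Since $\int\varphi^{(1)}=0$,

$$\sum_j[H(vx_j)-H(0)]=\sum_j[H(vx'_j)-H(0)].$$

Summability permits termwise differentiation. Differentiating $m\ge1$ times at $v=0$ gives

$$\Big(\sum_jx_j^m-\sum_j(x'_j)^m\Big)\int g(u)\varphi^{(m+1)}(u)\,du=0.$$

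If the integral vanished for every $\varphi$, then $g$ would be a polynomial on $(-\delta,\delta)$. So the power sums agree, and the Lemma gives (6). **Q.E.D.**

## Appendix B. Derivations for Estimation

### B-I. Proof of Theorem 4

*Step 1: Preliminaries.* Let $F_j$, $j\in\mathbb Z$, be absolutely summable arrays on $I^m$, with $F_{j+s}$ equal to $F_j$ moved forward one segment. Let $\|\cdot\|_*$ be the Euclidean norm over entries with $0<t(i_1)\le s$. Then

$$\Big\|\sum_jF_j\Big\|_*^2=\sum_{j=1}^s\sum_{l\in\mathbb Z}\langle F_j,F_l\rangle, \tag{B1}$$

where the inner products run over all entries. Indeed, both sides sum $F_j(\mathbf i)F_l(\mathbf i)$ over one representative of each orbit of $(\mathbf i,j,l)$ under translation by $s$, and the sums converge absolutely.

In the same way, $\|\sum_jF_j\|_1\le\sum_{j=1}^s\sum_{\mathbf i}|F_j(\mathbf i)|$. Hence $P_m$ is continuous on $\Theta_\ell$. By (5), summing $P_{m+1}$ over its last index in $B$ gives $P_m$. Therefore $\|P_m(\theta')-P_m(\theta)\|_1$ is nondecreasing in $m$.

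*Step 2: Choice of order.* The true footprints are pairwise distinct. This follows from regularity in Case A and from $\gamma\ne0$ in Case B. Their benchmark entries sum to one, so no two are proportional. Consequently,

$$c_{jl}=\frac{|\langle a_j,a_l\rangle|}{\|a_j\|_2\|a_l\|_2}<1\qquad(j\ne l).$$

The norms $\|a_l\|_2$ take at most $s$ values, so (5) gives $\sum_lc_{jl}<\infty$. In particular, $\sup_{l\ne j}c_{jl}<1$. We can therefore fix $m\ge3$ such that

$$m\sum_{l\ne j}c_{jl}^{\,m-2}\le\tfrac12\quad\text{for all }j. \tag{B2}$$

*Step 3: A local bound.* Write $a'_j=a_j+D_j$, and put $|D|_2^2=\sum_{j=1}^s\|D_j\|_2^2$ and $|D|_1=\sum_{j=1}^s\|D_j\|_1$. The part of $P_m(\theta')-P_m(\theta)$ that is linear in $D$ is $\sum_j\Lambda_j$, where

$$\Lambda_j=\sum_{p=1}^m a_j^{\otimes(p-1)}\otimes D_j\otimes a_j^{\otimes(m-p)}.$$

Direct multiplication gives

$$\langle\Lambda_j,\Lambda_l\rangle=m\langle D_j,D_l\rangle\langle a_j,a_l\rangle^{m-1}+m(m-1)\langle D_j,a_l\rangle\langle a_j,D_l\rangle\langle a_j,a_l\rangle^{m-2}.$$

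Set $u_j=\|D_j\|_2\|a_j\|_2^{m-1}$. Then $\langle\Lambda_j,\Lambda_j\rangle\ge mu_j^2$, and

$$|\langle\Lambda_j,\Lambda_l\rangle|\le m^2c_{jl}^{\,m-2}\,\frac{u_j^2+u_l^2}{2}.$$

By (B1), (B2), symmetry, and periodicity,

$$\Big\|\sum_j\Lambda_j\Big\|_*^2\ge\frac m2\sum_{j=1}^su_j^2\ge c^2|D|_2^2$$

for some $c>0$.

Each remaining term in the expansion has at least two factors $D_j$. For $|D|_1\le1$, (B1) bounds its squared norm by a constant times

$$\sum_{j=1}^s\sum_l\langle D_j,D_l\rangle^2\le|D|_2^2\sum_{j=1}^s\sum_l|\langle D_j,D_l\rangle|\le|D|_2^2\,|D|_1^2 .$$

Since $|D|_1\le s\|\theta'-\theta\|_1$ and $\|\cdot\|_1\ge\|\cdot\|_*$, all $\theta'$ in a neighborhood of $\theta$ satisfy

$$\|P_m(\theta')-P_m(\theta)\|_1\ge\tfrac c2|D|_2. \tag{B3}$$

*Step 4: A global bound.* Only finitely many shifts of $\theta$ lie in $\Theta_\ell$. They have the same arrays as $\theta$, and (B3) holds near each, with $D$ measured from that shift. Remove these open neighborhoods from $\Theta_\ell$, leaving a compact set $\Theta^*$.

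The sets $\{\theta'\in\Theta^*:P_p(\theta')=P_p(\theta)\}$ are compact and decrease with $p$. A point in all of them would satisfy (6), by the Lemma in A-I. The arguments for Theorems 2 and 3 would then make it a shift of $\theta$, which is impossible.

One of these sets, with $p=m_0\ge m$, is therefore empty. On $\Theta^*$, the continuous function $\|P_{m_0}(\theta')-P_{m_0}(\theta)\|_1$ is bounded away from zero, while $|D|_2$ is bounded. Together with (B3) and monotonicity in the order, this proves the theorem. **Q.E.D.**

### B-II. Proof of Theorem 5

Fix $\ell$ with $\theta\in\Theta_\ell$. The constants $C<\infty$ and $r<1$ may change from line to line but do not depend on $n$. Write $A_n$ for any bound of the form $(NM)^{CM}$. Since $\log A_n=O((\log\log n)^2)$,

$$A_nn^{-1/2}=o(\lambda_n),\qquad A_nr^N=o(n^{-1}).$$

We use two standard tools. The joint cumulant of $X_1,\dots,X_p$ is

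$$\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{S\in\mathcal P}E\prod_{i\in S}X_i, \tag{B4}$$

where $\mathcal P$ runs over partitions of $\{1,\dots,p\}$. Also, $|\operatorname{cov}(X,Y)|\le C\alpha^{1/2}\|X\|_{L^4}\|Y\|_{L^4}$ when $\alpha$ is the strong mixing coefficient between $X$ and $Y$ (Davydov 1968).

*Step 1: Size bounds.* On $\Theta_\ell$, we have $a_j(i)=0$ for $j>t(i)$, and $|a_j(i)|\le Cr^{t(i)-j}$ otherwise. Hence

$$\sum_j|a_j(i)a_j(i')|\le Cr^{|t(i)-t(i')|}. \tag{B5}$$

Uniformly on $\Theta_\ell$ and for $m\le M$, the entries of $P_m$ are thus bounded by $A_n$. The tuples outside $J_m$ contribute at most $A_nr^N$ to $\|P_m\|_1$.

The exponential moments and Minkowski's inequality give $\|Z_i\|_{L^p}\le Cp$ and $\|W\|_{L^p}\le CNp$. A product of $p\le M+1$ of these variables therefore has $L^4$ norm at most $(CNM)^p$. The same bounds hold for their error parts. By (B4), $|\kappa_{m+1}|\le A_n$ for $m\le M$.

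*Step 2: Bias.* For $\mathbf i\in J_m$, the population cumulant of $(Z_{i_1},\dots,Z_{i_m},W)$ is the sum of a shock part and an error part. The shock part is

$$\kappa_{m+1}\sum_ja_j(i_1)\cdots a_j(i_m)\sum_{\tau\in B\cap(-2Ns,\,2Ns]}a_j(\tau).$$

By (5) and (B5), it differs from $\kappa_{m+1}P_m(\theta)(\mathbf i)$ by at most $A_nr^N$.

The error part is the difference of the two cumulants of $(U_{i_1},\dots,U_{i_m},e_{\pm2Ns})$. Center the last variable, which does not change either cumulant. Every term of (B4) then contains the covariance of $e_{\pm2Ns}$ with a product, possibly empty, of some of the $U_{i_p}$. These variables are at least $N-2$ segments apart. By mixing, the error part is at most $A_nr^N$ in modulus.

*Step 3: Sampling error.* Let $F_0$ be one of the products whose mean enters (B4), and let $F_h$ be its translate by $h$ segments. For $h\ge10N$, obtain $\tilde F_h$ by deleting from each factor of $F_h$ all shocks dated $2Ns$ or earlier. Geometric decay and Hölder's inequality give

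$$\|F_h-\tilde F_h\|_{L^2}\le A_nr^{h}.$$

The variables $F_0$ and $\tilde F_h$ use disjoint sets of shocks, so they are conditionally independent given the errors. Their covariance equals that of their conditional expectations. These are functions of errors at least $h/2$ segments apart. Mixing now gives $|\operatorname{cov}(F_0,F_h)|\le A_nr^h$.

For $h<10N$, the covariance is at most $A_n$. Every sample moment therefore has variance at most $A_n/n$. There are at most $A_n$ such moments, so their largest error is $O_P(A_nn^{-1/2})$.

Formula (B4) has at most $(M+1)^{M+1}$ terms, with coefficients at most $M!$, and each term involves at most $M+1$ variables in total. By Step 1, it is $A_n$-Lipschitz in the moments whenever their errors are at most one. Combining this with Step 2,

$$\max_{m\le M}\max_{\mathbf i\in J_m}|\hat C_m(\mathbf i)-\kappa_{m+1}P_m(\theta)(\mathbf i)|=O_P(A_nn^{-1/2}). \tag{B6}$$

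We have $\sum_ja_j(\tau)=\tau-\tau^-$. By (5), the entries of $P_m$ with $\mathbf i\in B^m$ and $0<t(i_1)\le s$ therefore sum to $s$. Step 1 and (B6) give

$$\max_{m\le M}|\hat\kappa_{m+1}-\kappa_{m+1}|=O_P(A_nn^{-1/2}). \tag{B7}$$

*Step 4: Inversion.* By (B6) and (B7), the true $\theta$ satisfies (9) with probability tending to one. On that event, $\hat\theta\in\Theta_\ell$.

The shock has an analytic characteristic function and is non-Gaussian. By Marcinkiewicz's theorem, infinitely many of its cumulants are nonzero. Fix $m\ge m_0$ with $\kappa_{m+1}\ne0$, where $m_0$ comes from Theorem 4. For large $n$, we have $m\le M$. Then (9), (B6), (B7), and Step 1 yield

$$\|P_m(\hat\theta)-P_m(\theta)\|_1=O_P(N^m\lambda_n).$$

Theorem 4 supplies a shift $\theta''\in\Theta_\ell$ of $\theta$ for which $D_j=\hat a_j-a''_j$ satisfies $|D|_2=O_P(N^m\lambda_n)$. For $0\le l\le N$,

$$|\hat b(l)-b''(l)|=\Big|\sum_{\tau\in B\cap[-l,0]}D_{-l}(\tau)\Big|\le(N+1)^{1/2}|D|_2 .$$

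Geometric decay controls the remaining lags, so

$$\|\hat\psi-\psi''\|_1\le2(N+1)^{3/2}|D|_2+Cr^N=O_P(n^{-1/2+\eta}).$$

Equation (B7) gives the same rate for $\hat\sigma^2$.

Finally, $\sigma_k^2/k=\sigma^2\|\psi*\mathbf 1_k\|_2^2/k$, where $\mathbf 1_k$ is a block of $k$ ones. The map $\psi\mapsto k^{-1/2}\|\psi*\mathbf 1_k\|_2$ is 1-Lipschitz in $\|\cdot\|_1$ for every $k$. Since $\sigma_1^2>0$, the bounds for $\hat\sigma_1^2$ and, uniformly in $k$, for $\hat V(k)$ follow. **Q.E.D.**

### B-III. Proof of Proposition 2

We construct both models from the same shocks. Given the shocks, the two benchmark vectors are Gaussian with covariance matrix $\omega^2$ times the identity. Integrating out the shocks and taking differences cannot increase divergence. The divergence between the distributions of the data is therefore at most

$$\frac1{2\omega^2}\sum_\tau E(y'_\tau-y_\tau)^2, \tag{B8}$$

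where the sum is over the $n$ observed benchmarks.

(a) Choose $l\ge0$ with $\psi(l)\ne\psi(l+1)$, and raise $b(l)$ by $n^{-1/2}$. Then $y'_T-y_T=n^{-1/2}\varepsilon_{T-l}$, so (B8) equals $\sigma^2/(2\omega^2)$. Volatility changes by

$$2\sigma^2\big[n^{-1/2}(\psi(l)-\psi(l+1))+n^{-1}\big].$$

(b) Put $b'(-1)=b(0)$, $b'(0)=0$, and $b'=b$ elsewhere. By (2), volatility changes by $2\sigma^2b(0)b(1)$.

For every $\tau\in B$, exchange the shocks dated $\tau$ and $\tau+1$ in the competing model. These pairs are disjoint because $G\ge2$. At benchmark $\tau$, the pair $\{\tau,\tau+1\}$ contributes $b(0)\varepsilon_\tau$ in both models. Later pairs contribute nothing, and unpaired shocks contribute equally. With the level of $y'$ chosen accordingly,

$$y'_\tau-y_\tau=\sum_{\tilde\tau\in B,\ \tilde\tau<\tau}\psi(\tau-\tilde\tau)(\varepsilon_{\tilde\tau+1}-\varepsilon_{\tilde\tau}).$$

Its second moment is at most $2\sigma^2\sum_{l\ge G}\psi(l)^2$. Substitution in (B8) proves the bound. **Q.E.D.**
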